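# Geo-Graph Sketches: Enforcing Contiguity in Planar Graph Partitioning in Amortized Time That Depends Only on the Number of Zones

Claude

*Autonomous unpublished manuscript*

Local search for political districting moves one geographic unit at a time between zones, and it must reject every move that would disconnect a zone. The geo-graph model of King, Jacobson, Sewell, and Cho makes this decision in $O(m^2+m|R(v)|)$ time, where $m$ is the number of zones and $R(v)$ is the set of units that touch the moved unit $v$. This paper removes the dependence on $R(v)$ and reduces the dependence on $m$ exponentially. In any planar map whose units are bounded by simple closed curves and whose zones are kept contiguous, a move can be tested and executed in $O(\log^2 m)$ amortized time after preprocessing. The method is deterministic and allows zones to have any number of holes. A cell-probe lower bound of $\Omega(\log m/\log\log m)$ shows that the dependence on $m$ cannot be removed. When holes are forbidden, constant worst-case time suffices, using $O(m)$ words of memory per unit.

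*Subject classifications*: graphs/theory: plane graph partitioning; analysis of algorithms: data structures; government/elections: political districting.

## 1. Introduction

Electoral districts, school zones, and sales territories are assembled from small geographic units, and each is usually required to be contiguous. Optimizing such a plan is intractable, so practitioners often use local search, transferring one unit at a time to a neighboring zone. Every candidate transfer must be checked for contiguity. The cost of this check limits how much of the solution space can be explored.

King et al. (2012) introduced the *geo-graph* to make the check local. Their main theorem characterizes the transfers that preserve contiguity in terms of the holes of the sending zone and the set $R(v)$ of units that touch the transferred unit $v$. With $m$ zones, their conditions are evaluated in $O(m^2+m|R(v)|)$ time, or in $O(m^2+|R(v)|)$ time when holes are forbidden. These bounds are independent of the number of units, $n$, only if neighborhoods remain small. A single unit can touch a constant fraction of all the others, and the term $m^2$ is significant whenever zones are numerous.

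This paper shows that neither cost is inherent. Under the same assumptions on the map, a transfer can be tested and executed in $O(\log^2 m)$ amortized time, regardless of $n$ and $|R(v)|$, after $O(n\log m+m^2)$ preprocessing. This holds even though one transfer can create or destroy nearly $m$ holes. The bound is obtained from a hierarchy of *sketches*, each of which describes the map only as it is seen from recently used units and zones.

Three further results accompany this bound. If holes are forbidden, then $O(1)$ worst-case time is achievable with $O(nm)$ space. If holes are allowed, then $\Omega(\log m/\log\log m)$ amortized time is necessary with words of logarithmic length, even when all neighborhoods have bounded size. Finally, a simpler structure gives a worst-case bound of $O(\log m)$ time per neighbor of $v$.

Section 2 reviews earlier work, and §3 fixes terminology. Section 4 shows how to count the contacts of a unit without visiting its neighbors, and §5 develops the sketches. Section 6 states the main results, §7 illustrates them, and §8 concludes. All proofs appear in the appendix.

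## 2. Background

Macmillan (2001) assessed contiguity by counting the points at which zone membership switches along the boundary of the transferred unit, and observed that holes affect the count. King et al. (2012) gave a rigorous treatment of holes. King et al. (2015) replaced the graph searches on $R(v)$ with faster procedures, King et al. (2018) applied the model to census blocks, and Ludden et al. (2023) developed a three-dimensional version. All of these methods examine the units around $v$.

General dynamic graph algorithms offer another approach. The plane graph structure of Eppstein et al. (1992) handles a transfer in $O(\log n)$ amortized time per incident edge. Frigioni and Italiano (2000) support vertex switches and pairwise connectivity queries in planar graphs in $O(\log^3 n)$ amortized time, which avoids the degree but depends on $n$. One could also maintain the blocks of the zone adjacency graph with the biconnectivity structure of Holm et al. (2001). This costs amortized time polylogarithmic in $m$ for each changed edge, but one transfer can change on the order of $|R(v)|$ edges. No earlier bound known to the author is independent of both $n$ and $|R(v)|$.

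Several established ideas are used below. Local tests based on the Euler characteristic are classical in digital topology (Kong and Rosenfeld 1989), and Campion et al. (2026) use this characteristic as a necessary condition in redistricting. Low out-degree orientations (Chrobak and Eppstein 1991) are known to support dynamic counting in sparse graphs (Dvořák and Tůma 2013). The closest precedent for the hierarchy is Korhonen et al. (2023), who contract the untouched parts of a graph, merge parts with equal neighborhoods, and rebuild on several time scales, obtaining approximation schemes with $n^{o(1)}$ update time. The proofs also use sampling in the manner of Clarkson and Shor (1989), the parallel search of Even and Shiloach (1981), the Euler tour trees of Henzinger and King (1999), and exclusive-or edge labels (Ahn et al. 2012, Kapron et al. 2013). The lower bound adapts the reductions from prefix parity that Henzinger and Fredman (1998) and Eppstein (1997) gave for plane graphs and digital images. Here the reduction must keep every zone contiguous and may ask only whether a single transfer is feasible.

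## 3. Definitions and Terminology

A geo-graph $G=(V,E,B,z)$ describes a region divided into $n=|V|$ units. Each unit $v$ is bounded by a simple closed curve $B(v)$. So is the exterior $v_0$, which is treated as one more unit, and $V_0=V\cup\{v_0\}$. The units are therefore closed disks with disjoint interiors that cover the sphere. The zoning $z$ assigns the units of $V$ to zones $1,\dots,m$, where $m\ge 2$, and $v_0$ alone forms zone $0$. Write $V(k)$ for the units of zone $k$, and $V(A)$ for those of a set $A$ of zones.

A *junction* is a point on the boundary of at least three units. The junctions cut the boundaries into *segments*, and each segment gives an edge between the two units that it separates. Thus $G$ is a connected plane multigraph on $V_0$ whose faces correspond to the junctions. Each face is bounded by a cycle of length at least three, so $G$ has $O(n)$ edges. The embedding is part of the input. Throughout, the zoning is *zone-connected*: every $V(k)$ is nonempty and induces a connected subgraph.

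Let $G^+$ be obtained by placing each junction in its face and joining it to its units. Every face of $G^+$ is a triangle, formed by the two units of a segment and one end of that segment.

The units that share a segment with $v$ form $N(v)$, and those that share at least a point form $R(v)$. Let $d(v)$ be the number of segments of $B(v)$. Consecutive segments face different neighbors, and two neighbors cannot alternate around $v$, so $d(v)\le 2|N(v)|\le 2|R(v)|$. The *auxiliary graph* $H$ joins two of the zones $0,\dots,m$ when they share a point. The components of $H-k$ that do not contain zone $0$ are the *pockets*, or holes, of zone $k$.

Moving $v\in V$ to a zone $j\notin\{0,z(v)\}$ is *feasible* if the resulting zoning is zone-connected. A *test* asks whether a given move is feasible, and a *transfer* executes a feasible move. Operations arrive one at a time. Running times refer to a word RAM with $\Theta(\log n)$-bit words.

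**Definition 1.** For $v\in V$ and a zone $k$, let $e_k(v)$ be the number of segments between $v$ and other units of zone $k$. Let $\mu_k(v)$ be the number of junctions of $v$ at which all other units belong to zone $k$, and let $\gamma_k(v)=e_k(v)-\mu_k(v)$. Let $\rho(v)$ be the number of components of $H-z(v)$ that contain the zone of a unit in $R(v)$. Let $q(v)$ be the number of components of $G^+-V(z(v))$ that contain a junction of $v$.

The next two definitions describe the map from the viewpoint of a few selected zones and units.

**Definition 2.** A *frame* $(A,T)$ consists of a set $A$ of zones and a set $T\subseteq V(A)$ of *terminals*. The zones in $A$ and their units are *active*. The *port* of an active unit $u$ is $u$ itself if $u\in T$, and is $z(u)$ otherwise. A *cell* is a component of $G^+-V(A)$. The *profile* of a cell consists of the following *labels*:

1. the ports of the active units at its junctions;
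2. its *borders*, which are the pairs of distinct ports such that a segment between units with these ports ends at one of its junctions.

**Definition 3.** A cell is *small* if it has at most four ports, and *large* otherwise. Small cells with the same profile form a *class*, and each large cell is a class by itself. The *weight* of a class is its number of cells. The *sketch* $S(A,T)$ is the weighted bipartite graph that joins each class to the labels in its profile.

A label *involves* a terminal if that terminal is one of its one or two ports. It *involves* zone $k$ if one of its ports is $k$ or is a terminal in zone $k$. For a terminal or zone $x$, let $\delta(x)$ be the number of edges of the sketch whose label involves $x$.

Transferring a terminal between two active zones changes neither $V(A)$ nor any port. It therefore leaves the sketch unchanged, however many neighbors the terminal has.

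## 4. Counting Zone Contacts

Contiguity can be assessed by counting the pieces of the complement of a zone. For $X\subseteq V_0$, let $c(X)$ be the number of components of $G[X]$, and let $\phi(X)$ be the number of components of $G^+-X$.

**Lemma 1.** *Each face of $G[X]$ contains exactly one component of $G^+-X$. Consequently,*
$$c(X)=|X|-|E(G[X])|+\phi(X)-1. \tag{1}$$

When $X$ is a zone, each of these components meets it along a single closed curve. Lemma 2 records what is encountered along that curve.

**Lemma 2.** *For every zone $k$ and every component $K$ of $G^+-V(k)$, there is a cyclic sequence of vertices of $K$, called its rim, with the following properties.*

A. *The vertices that appear on the rim are exactly those of $K$ that are adjacent to $V(k)$.*

B. *Two distinct vertices of $K$ are consecutive somewhere on the rim if and only if one is a junction $f$, the other is a unit $u$, and a segment between $u$ and zone $k$ ends at $f$.*

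C. *If $K_1$ and $K_2$ are disjoint connected subgraphs of $K$, then no four entries of the rim lie in $K_1,K_2,K_1,K_2$ in cyclic order.*

The counts $e_k(v)$ and $\mu_k(v)$ are defined by traveling around $B(v)$. Planarity allows the work of maintaining them to be distributed so that every unit has only a constant share.

**Lemma 3.** A. *In $O(n)$ time, one can choose two units at each junction as its heads, the others forming its tail, so that each unit lies in at most five tails. Call two units a couple if they are adjacent or are the heads of a junction. In the same time, one member of each couple can be made its owner, so that each unit owns at most five couples.*

B. *There is a system of counters, each indexed by a zone and one of $O(n)$ objects, such that reading any $e_k(v)$ or $\mu_k(v)$, or changing the zone of a unit, takes $O(1)$ steps and counter accesses. Only $O(n)$ counters are nonzero at any time.*

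## 5. Summarizing Surrounded Zones

The quantity $q(v)$ is harder to maintain, since it depends on how the holes of a zone are connected far from $v$. It can be read from the sketch of the frame $(\{z(v)\},\{v\})$, as the total weight of the classes adjacent to $v$. This section shows how to reach that sketch through a sequence of larger ones. The first step is to bound the size of a sketch.

**Lemma 4.** *The sketch $S(A,T)$ has $O(1+|A|+|T|)$ nodes and edges.*

A frame grows by *exposures*. Exposing an inactive zone adds it to $A$, and exposing an active nonterminal unit adds it to $T$. An exposure can only refine the sketch.

**Lemma 5.** *When $x$ is exposed, the cells of each new class are contained in cells of a single old class, called its ancestor. The descendants of an old class have the following properties.*

A. *Each label of a descendant is a label of the ancestor or involves $x$. At most one descendant has no label involving $x$, and it has the profile of the ancestor.*

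B. *In total, the descendants have at least as many labels as the ancestor, and at least as many that involve any given zone or terminal.*

A stored sketch is changed by *edits*, each of which creates or deletes a node or an edge, or changes a weight. The following rule is used for exposures. A descendant with the profile of its ancestor keeps the ancestor's node. When a large class changes, its node passes to a descendant with the most labels, and only the differences are edited. All other descendants are built from scratch.

**Lemma 6.** *Fix the zoning, and consider a sequence of exposures that ends with $|A|+|T|\le W$, where $W\ge2$.*

A. *If $x_1,x_2,\dots$ are distinct zones or terminals, and each $\delta(x_i)$ is evaluated at an arbitrary moment of the sequence, then $\sum_i\delta(x_i)=O(W)$.*

B. *The sequence causes $O(W\log W)$ edits.*

Now suppose that a smaller frame, with zones $A'\subset A$, is to be maintained from the sketch of $(A,T)$. When a zone $k\in A\setminus A'$ is added to $A'$, one cell of the smaller frame breaks into pieces. These pieces can be told apart by examining only the labels that involve $k$.

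Call the set of zones in a component of $G[V(A')]$ a *wall*. Define a graph $L$ whose nodes are the walls, the zones of $A\setminus(A'\cup\{k\})$, and the classes of $S(A,T)$ that have a label involving $k$. Whenever a class has a border that involves both $k$ and another zone $j$, join it to $j$, or to the wall containing $j$ if $j\in A'$.

**Lemma 7.** *Let $b$ and $b'$ be cells in distinct classes $g$ and $g'$ of $L$. They lie in the same component of $G^+-V(A'\cup\{k\})$ if and only if $g$ and $g'$ are connected in $L$ and remain connected when any one wall is deleted.*

This criterion allows one sketch to be maintained from another without consulting the map.

**Lemma 8.** *Fix the zoning. Let a frame $(A',T')$ start empty and undergo a sequence of exposures, each element being first exposed in $(A,T)$ unless it is already present there. Suppose that $|A|+|T|\le W$ throughout, where $W\ge2$, and that $S(A,T)$, its edits, and the zones of its terminals are supplied. Then $S(A',T')$ can be maintained, and its edits reported, in $O(W\log W)$ total time. The method uses an array of $O(W^2)$ words that is zero before and after the sequence.*

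The largest frame has every zone active, so its cells are the individual junctions. Its sketch is maintained directly from the map, using the heads and tails of Lemma 3.

**Lemma 9.** *Let $A=\{0,\dots,m\}$, and suppose that $T$ starts empty and always has $O(m)$ elements. After $O(n\log m)$ preprocessing, $S(A,T)$ can be maintained in $O(n)$ space, and its edits reported, so that adding $v$ to $T$ or removing it from $T$ takes $O(\delta(v)\log m)$ time. Here $\delta(v)$ is evaluated while $v\in T$. Transferring a terminal requires no change to the structure.*

## 6. Main Results

Theorem 1 of King et al. (2012) decides whether a zone remains connected by checking one subgraph of $R(v)$ for each pocket, and one more. Euler's formula replaces these conditions with a single equation, which also gives the number of pieces.

**Theorem 1.** *Let $G$ be a zone-connected geo-graph, $v\in V$, and $k=z(v)$. Then*
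$$c(V(k)-v)=1+e_k(v)-q(v)=1+\gamma_k(v)-\rho(v).$$
*Hence moving $v$ to a zone $j\notin\{0,k\}$ is feasible if and only if $e_k(v)=q(v)$ and $e_j(v)>0$.*

The central result of this paper is that this equation can be evaluated without visiting $R(v)$ and without maintaining $H$.

**Theorem 2.** *For every zone-connected geo-graph with $n$ units and $m$ zones, there is a deterministic data structure of size $O(n+m^2)$ that processes any sequence of $t$ tests and transfers in total time*
$$O(n\log m+m^2+t\log^2 m),$$
*including preprocessing. Each test of a unit $v$ also reports the number of components of $V(z(v))-v$.*

The structure keeps $O(\log m)$ nested frames, the $i$th of which is emptied after every $2^i$ operations. Each sketch is maintained from the next larger one at an amortized cost of $O(\log m)$.

When holes are forbidden, $\rho(v)$ equals one for every unit that touches another zone, and no sketch is needed. The resulting criterion is the analogue of the simple point test of digital topology. Combined with Lemma 3, it replaces the $O(m^2+|R(v)|)$ bound for Theorem 3 of King et al. (2012) with a constant.

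**Theorem 3.** *Let $G$ be a zone-connected geo-graph in which no zone has a hole. Moving $v$ from zone $k$ to a zone $j\notin\{0,k\}$ is feasible and creates no hole if and only if*
$$\gamma_k(v)=\gamma_j(v)=1.$$
*Such moves can be recognized and executed in $O(1)$ worst-case time with $O(nm)$ space and preprocessing, or in $O(1)$ expected time with $O(n)$ space.*

The bound in Theorem 2 is amortized. When units have few neighbors, a simpler structure is asymptotically faster and gives a guarantee for every operation, with holes allowed.

**Theorem 4.** *For every zone-connected geo-graph and every integer $\beta$ with $2\le\beta\le m$, there is a deterministic data structure of size $O(n)$ that tests a move of $v$ in $O(|N(v)|\log_\beta m)$ worst-case time and transfers $v$ in $O(|N(v)|\,\beta\log_\beta m)$ worst-case time.*

The last theorem shows that allowing holes makes the problem strictly harder. It holds in the cell-probe model, in which only memory accesses are counted.

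**Theorem 5.** *For every $N\ge1$, there is a zone-connected geo-graph with $m=4N+5$ zones, $n=O(m)$ units, and $|R(v)|=O(1)$ for all $v$, on which the following hold for every deterministic data structure with words of $w\ge\log_2 m$ bits.*

A. *If transfers take worst-case time $t_u$, then tests take worst-case time $\Omega(\log m/\log(wt_u))$.*

B. *If $w=\Theta(\log m)$, then the amortized time per operation is $\Omega(\log m/\log\log m)$.*

As a bound in terms of $m$ alone, Theorem 2 is therefore within a factor $O(\log m\log\log m)$ of optimal. On the maps of Theorem 5, and for $\log m\le\beta\le m$, the test time in Theorem 4 is optimal up to a constant factor among structures with the same transfer time.

## 7. Example

Divide a rectangle into three rows. The top row is a single unit $u$, the bottom row is a single unit $v$, and the middle row consists of $2r+1$ squares. Zone 1 contains $u$, $v$, and the odd-numbered squares. Each even-numbered square is a zone of its own, so $m=r+1$ and zone 1 has $r$ holes.

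Initially $\gamma_1(v)=r+1$. Also $\rho(v)=r+1$, because $v$ touches every hole and the exterior. By Theorem 1, $v$ can be transferred to zone 2. Afterward $\gamma_1(u)$ is still $r+1$, but $\rho(u)=1$, so removing $u$ would leave $r+1$ pieces. Returning $v$ to zone 1 restores all $r$ holes, and the same pair of transfers can then be made with $u$.

Each of these transfers changes at least $r-1$ edges of $H$. Any method that maintains $H$ explicitly, or that visits the neighbors of the transferred unit, spends $\Omega(r)$ time on every one. In contrast, the frame $(\{1,2\},\{u,v\})$ has only three classes. The cells containing the exterior and the $r-1$ inactive squares share one profile and form a class of weight $r$. The corners of the square in zone 2 form two classes of weight 2. None of the transfers changes this sketch.

## 8. Conclusion

Contiguity in a geo-graph can be enforced in amortized time that depends only on the number of zones, and only polylogarithmically. No assumption is needed on how neighborhoods grow as the map is refined. The remaining dependence on $m$ is caused by holes: it disappears when they are forbidden and is unavoidable when they are allowed.

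These results are asymptotic, and no computational experiments are reported. With few zones and small neighborhoods, the existing geo-graph algorithms are likely to remain faster in practice. It remains open whether the gap between $O(\log^2 m)$ and $\Omega(\log m/\log\log m)$ can be closed, and whether Theorem 2 can be made worst-case.

## Appendix. Proofs

Two standard facts are used.

**Fact 1.** *In a simple planar bipartite graph with at most $s$ left vertices, at most $2s$ right vertices have degree three or more, and their degrees sum to at most $6s$. The right vertices have at most $6s+1$ distinct neighborhoods.*

Indeed, if $r$ such vertices have total degree $D$, then $3r\le D\le 2(r+s)$. The distinct neighborhoods of size two are the edges of a simple planar graph on the left vertices, so there are at most $3s$ of them. At most $s+1$ neighborhoods are smaller.

**Fact 2.** *Suppose that a collection of nonnegative integers evolves by steps, each replacing one integer by integers $s_1\ge\dots\ge s_r$ whose sum is at least as large. If the final sum is at most $W$, then the total of $s_2+\dots+s_r$ over all steps is at most $W\log_2W$.*

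To see this, replace every integer by the sum of its final descendants. This cannot decrease the sum minus the maximum in any step. Each unit of the final sum is now counted only when the integer containing it falls to at most half its value.

**Proof of Lemma 1.** Each component of $G^+-X$ is drawn inside one face of $G[X]$. Each face contains the interior of a triangle of $G^+$, and hence a junction. Two vertices in the same face are joined by a curve that passes from triangle to triangle across edges not in $G[X]$. Each such edge has an end outside $X$, and the vertices of a triangle are pairwise adjacent, so the two vertices are connected in $G^+-X$. Equation (1) is now Euler's formula. ∎

**Proof of Lemma 2.** The graph $G^+-K$ is connected, because $V(k)$ is connected and every other component of $G^+-V(k)$ is adjacent to it. The edges between $K$ and $V(k)$ therefore form a minimal cut. By planar duality, a simple closed curve crosses exactly these edges, once each, and has $K$ on one side. List their ends in $K$ in the order of crossing, and suppress immediate repetitions. This gives A.

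The curve passes through each triangle that meets both $K$ and $V(k)$, crossing its two cut edges. These edges have different ends in $K$ exactly when the junction and one unit of the triangle lie in $K$. This gives B.

A violation of C would give two disjoint arcs in a closed disk whose ends alternate on its boundary, which is impossible. ∎

**Proof of Lemma 3.** A. Consider the planar bipartite graph of units and junctions. While junctions remain, delete a junction with exactly two remaining units if there is one, and make these units its heads. Otherwise, delete a unit with at most five remaining junctions, and place it in their tails. Such a unit exists. If not, all junctions would have degree at least three and all units degree at least six, so there would be at least twice as many edges as vertices, contradicting bipartite planarity.

The couples form a simple planar graph, since the heads of a junction can be joined through its face. Repeatedly delete a unit of degree at most five from this graph, and let it own its remaining couples. Both procedures take linear time.

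B. For each zone $k$, store the following.

1. For each junction, the number of its tail units in zone $k$.
2. For each couple $uv$, the number $a(uv,k)$ of junctions with heads $u,v$ whose entire tail lies in zone $k$.
3. For each unit $v$, two sums over the couples $uv$ owned by $u$ with $z(u)=k$: the sum of $a(uv,k)$, and the total number of segments between $u$ and $v$.

The sums in item 3 equal $\mu_k(v)$ and $e_k(v)$, except for the contributions of the couples owned by $v$ and the tails containing $v$. There are at most ten of these, and they are added directly.

When a unit changes zone, at most five tails are affected. Each changes $O(1)$ counters of its junction, its head couple, and the nonowning head. The unit then updates its contribution to item 3 for each couple that it owns. The number of nonzero counters is at most proportional to the size of $G^+$. ∎

**Proof of Lemma 4.** Let $s=|A|+|T|$. Declare each active zone *closed* or *open*. In $G^+$, contract every cell and every closed zone, and delete the nonterminal units of open zones. The result is a planar graph whose vertices are the cells, the closed zones, and the terminals of open zones.

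Apply Fact 1 with the cells on the right, once with all zones closed and once with all zones open. It follows that $O(s)$ cells touch at least three active zones or at least three terminals, and that these cells have $O(s)$ ports in total.

Every other cell $b$ touches at most two active zones and two terminals, so it is small. Let $Y(b)$ consist of the terminals that $b$ touches, together with the active zones that it touches and that contain none of those terminals. Open each active zone independently with probability $1/2$. With probability at least $1/4$, the neighborhood of $b$ is exactly $Y(b)$. By Fact 1 and linearity of expectation, there are at most $4(6s+1)$ distinct sets $Y(b)$. Each is compatible with $O(1)$ profiles, so these cells form $O(s)$ classes.

It remains to count borders. Among any $r$ ports, at most $r$ borders pair a terminal with its own zone. Every other border is an edge of the random planar graph with probability at least $1/4$. That graph has at most $3r$ adjacent pairs among these ports, so there are at most $12r$ such borders. A class with $r$ ports therefore has $O(r)$ labels. ∎

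**Proof of Lemma 5.** Suppose first that $x$ is a unit. The cells do not change. Substituting $z(x)$ for $x$, and discarding the border $\{x,z(x)\}$, maps the new profile of each cell onto its old profile. Cells with the same new small profile therefore had the same old small profile. The substitution fixes every label that does not involve $x$, and it preserves the zones and the other terminals that a label involves. Both A and B follow.

Suppose next that $x$ is a zone. It is connected, so it lies in one cell $b$, and no other cell or profile changes. The cell $b$ is replaced by the components of $b-V(x)$. Each of them has the new port $x$, so none shares a class with an old cell. They partition the junctions of $b$. Their profiles therefore cover the profile of $b$, and every additional label involves $x$. Again A and B follow. ∎

**Proof of Lemma 6.** By Lemma 5B, no $\delta(x)$ ever decreases. A label involves at most two terminals and two zones, and the final sketch has $O(W)$ edges by Lemma 4. This proves A.

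Just after $x$ is exposed, at most $\delta(x)$ classes have a label involving $x$. Those with a small ancestor have at most five ports. Building them, and reweighting or deleting their ancestors, takes $O(\delta(x))$ edits.

Now consider a large class whose descendants have $s_1\ge\dots\ge s_r$ labels. The descendant that inherits its node gains only labels involving $x$, and the others require $O(s_2+\dots+s_r)$ edits. By part A, Lemma 5B, and Fact 2, the total number of insertions and weight changes is $O(W\log W)$. Deletions exceed insertions by at most the initial size of the sketch. ∎

**Proof of Lemma 7.** Suppose that $b$ and $b'$ lie in a component $D$ of $G^+-V(A'\cup\{k\})$. Choose junctions $f\in b$ and $f'\in b'$ adjacent to $V(k)$. By Lemma 2A, both appear on the rim of the component of $G^+-V(k)$ that contains $D$. Fix one appearance of each, dividing the rim into two arcs.

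Map each active unit on the rim to its zone or wall, and every other entry to the class of its cell. By Lemma 2B, consecutive entries have equal or adjacent images in $L$. Each arc thus gives a walk from $g$ to $g'$. The units of a wall induce a connected subgraph disjoint from $D$, so by Lemma 2C no wall meets both arcs. Hence no single wall separates $g$ from $g'$.

Conversely, suppose that the condition on $L$ holds. Zones, walls, and cells are connected, and all cells of a class have the same borders. A path from $g$ to $g'$ that avoids a wall $C$ therefore gives a path from $b$ to $b'$ in $G^+-V(C\cup\{k\})$. So $b$ and $b'$ lie in one face of $G[V(C\cup\{k\})]$ for each wall $C$, and likewise in one face of $G[V(k)]$.

Distinct walls are nonadjacent. Each cycle of $G[V(A'\cup\{k\})]$ therefore either lies in one of these subgraphs or is cut by its vertices in $V(k)$ into paths that do. Closing those paths through a fixed spanning tree of $G[V(k)]$ expresses the cycle as a sum, modulo two, of cycles in these subgraphs. A curve in general position from $b$ to $b'$ crosses each summand an even number of times, and hence crosses the cycle an even number of times. Thus no cycle of $G[V(A'\cup\{k\})]$ separates $b$ from $b'$. They lie in one face of this graph, and Lemma 1 completes the proof. ∎

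**Proof of Lemma 8.** Write $S=S(A,T)$ and $S'=S(A',T')$, and call the cells of $(A',T')$ *coarse*. Call a port of $S$ *dormant* if it involves a zone of $A\setminus A'$. Let $Q$ be the subgraph of $S$ induced by the classes and the dormant ports.

*Representation.* Two cells that share a dormant port touch the same connected zone outside $A'$, so they lie in one coarse cell. Conversely, a path between junctions in a coarse cell can be rerouted as a walk that alternates between junctions and units. Each unit of $V(A\setminus A')$ on this walk gives a dormant port shared by the cells before and after it. It follows that a component of $Q$ containing a port represents exactly one coarse cell. An isolated class of $Q$ represents as many coarse cells as its weight, and these are small if there is more than one.

A label of $S$ all of whose zones lie in $A'$ has an *image*, obtained by replacing each terminal outside $T'$ by its zone. The exception is a border whose ports become equal, which has no image. The profile of a coarse cell consists of the images of the labels of the classes that represent it.

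Give each component of $Q$ a name, stored at its nodes. For each name and each label of $S'$, store the number of edges of $S$ that join a class with that name to a label with that image. These counters occupy the array. The nonzero counters of each name are linked in a list, and their number and the number that belong to ports are recorded. Each name points to its class in $S'$.

Each label of $S$ points to its image, and each zone and terminal has a list of the labels that involve it. Labels and small profiles of $S'$ are kept in balanced search trees, and the walls are kept in a union–find structure. Initialization takes $O(W\log W)$ time.

When $x$ is exposed, let $\delta=\delta(x)\ge1$ be evaluated in $S$ after any edits to $S$. The update has three steps.

*Step 1: Adjust the counters.* Only labels involving $x$ can be new or acquire a new image. Compute their images in $O(\delta\log W)$ time. Adjust the counters for the edges at these labels and for the edited edges, in constant time per edge. A new class node takes the name of one of its dormant ports, or a fresh name if it has none.

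The dormant ports of a class are among those of its ancestor, so adjacent nodes of $Q$ still have equal names. If $x$ is a unit, each class has exactly the dormant ports of its ancestor. In that case the names again correspond to the components, and Step 2 is skipped.

*Step 2: Separate the components.* Suppose that $x$ is a zone $k$. Only the coarse cell containing $V(k)$ changes, and each of its pieces touches $V(k)$. Hence at most one name is now shared by several components of $Q$, and each of those components contains a class with a label involving $k$.

Build the graph $L$ of Lemma 7, using the walls as they were before this exposure and omitting isolated zones and walls. This takes $O(\delta\log W)$ time. Find the blocks of $L$ in linear time, and give each wall a separate copy in each block that contains it. Two classes are connected in the resulting graph exactly when they are connected in $L$ and no wall separates them. By Lemma 7, this happens exactly when they lie in the same component of $Q$.

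One class can therefore be selected from each component that carries the shared name. Search these components in parallel, one step of each in turn, until only one search is unfinished. Give the finished components fresh names, and move their contributions to the counters. Finally, unite $k$ with the walls that have an edge in $L$, which are exactly the walls adjacent to it.

Define the size of a component as the number of edges of $S$ at its classes. Let each search scan all of these edges, so that its length is proportional to this size. The searches and renaming then cost $O(\delta)$ plus a constant times the total size of all pieces but the largest. By Lemma 5B, the component sizes evolve as in Fact 2. The second term therefore totals $O(W\log W)$ over the sequence.

*Step 3: Edit $S'$.* Only $O(\delta)$ components have appeared, disappeared, or changed in profile or in the number of cells they represent. A profile with at most five ports can be read from its list in constant time. All changes to small classes and their descendants thus take $O(\delta\log W)$ time.

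If $x$ is a unit, a large coarse cell does not split, and its edits are given by the counters that changed between zero and nonzero. If $x$ is a zone, at most one large coarse cell splits. List the profiles of all its pieces except one with the most labels. That piece gains only labels involving $x$, and it loses only labels that occur in these lists. Each candidate is checked with one counter. Listing a small piece takes constant time, after which its class is found in the search tree, and listing a large piece is paid for by the edits that build its class. The edges of $S'$ are addressed through the array by node and label. So Step 3 costs $O(\delta\log W)$, plus a constant for each counter change and each edit of $S'$.

*Total cost.* By Lemma 6, the values of $\delta$ sum to $O(W)$, and each of $S$ and $S'$ undergoes $O(W\log W)$ edits. The total time is therefore $O(W\log W)$. An exposure creates $O(\delta)$ names and nodes of $S'$, so these can be numbered consecutively within a range of size $O(W)$, and $O(W^2)$ words suffice. The nonzero entries are cleared through their lists at the end. ∎

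**Proof of Lemma 9.** For each junction, consider the profile that it would have if its owning head and its other head had two special dummy ports. Store this *provisional profile* in a balanced search tree, with the number of occurrences of each label. The true profile is obtained by substituting the actual ports of the heads, so membership in it is decided by $O(1)$ searches.

The *key* of a junction is its provisional profile if its tail has at most four distinct ports, and is its own identifier otherwise. Each couple sorts the junctions that it heads into *buckets* by key. Each unit $v$ takes the buckets of the couples that contain $v$ but are owned by the other member, and sorts them into *bins* by key and owner's port. Nonempty buckets and bins are kept in search trees, with their member lists and their total numbers of junctions. The labels, classes, and edges of the sketch are also indexed by search trees.

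There are $O(m)$ ports and, by Lemma 4, $O(m)$ large junctions. Every search tree thus has $m^{O(1)}$ entries, and each search takes $O(\log m)$ time. The structure has size $O(n)$ and can be built in $O(n\log m)$ time. It depends on the zoning only through the ports, so transferring a terminal does not affect it.

The junctions of $v$ are partitioned into *lots*: the individual junctions with $v$ in their tail, the buckets of the couples owned by $v$, and the bins of $v$. All junctions in a lot have the same profile, whether or not $v\in T$. While $v\in T$, each class meets only $O(1)$ lots. This is because a large class is a single junction, while the ports of a small class leave only $O(1)$ possibilities for a key and an owner's port, and Lemma 3A bounds the tails and owned couples. There are therefore $O(\delta(v))$ lots.

To change the port of $v$, process each lot. If its junctions are small while $v\in T$, then they are small in both states, and it suffices to move their number from one class weight to another. Otherwise, each of them is a separate class adjacent to $v$ while $v\in T$. There are at most $\delta(v)$ such junctions in all, and they are processed individually. For each, only the labels arising from $v$ and its two segments at that junction can change. If the junction passes between small and large, its whole profile has constant size. In either case, $O(1)$ searches suffice.

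Finally, update the provisional profiles, buckets, and bins of the at most five junctions with $v$ in their tail. Move each bucket of a couple owned by $v$ to its new bin. The total is $O(\delta(v))$ search tree operations. ∎

**Proof of Theorem 1.** Let $X=V(k)$. Removing $v$ from $G[X]$ deletes one vertex and $e_k(v)$ edges. Restoring $v$ to $G^+-X$ merges the components adjacent to it into one. These are the $q(v)$ components that contain a junction of $v$, because every neighboring unit is adjacent to such a junction. So $\phi(X-v)=\phi(X)-q(v)+1$, and (1) with $c(X)=1$ gives the first equality.

A component of $G^+-X$ either is a single junction whose units all lie in $X$, or contains a unit. Zones are connected, and two units touch exactly when they share a junction. The components of the second kind therefore correspond to the components of $H-k$. Hence $q(v)=\mu_k(v)+\rho(v)$, which gives the second equality.

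The sending zone remains nonempty and connected exactly when $c(X-v)=1$. The receiving zone remains connected exactly when $e_j(v)>0$. ∎

**Proof of Theorem 2.** Keep the nonzero counters of Lemma 3 in one balanced search tree per object. This takes $O(n)$ space and $O(\log m)$ time per operation.

Let $\ell=\lceil\log_2m\rceil$. For $0\le i\le\ell$, divide the operations into consecutive *epochs* of length $2^i$, and maintain a frame $(A_i,T_i)$ with sketch $S_i$. For $i<\ell$, the frame is emptied at the start of each of its epochs. At level $\ell$, all zones are always active, and only $T_\ell$ is emptied. When several epochs start together, the higher levels are reset first.

To test a move of $v$, expose $z(v)$ at levels $\ell,\ell-1,\dots,0$ wherever it is missing, and then do the same for $v$. The frame at level 0 is now $(\{z(v)\},\{v\})$, so $q(v)$ is the total weight of the classes adjacent to $v$ in $S_0$. Theorem 1 gives the answer and the number of components. To transfer $v$ to zone $j$, expose $z(v)$, $v$, and $j$ in the same way, then set $z(v)=j$ and update the counters of Lemma 3. This reassignment changes no sketch.

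The frames are nested, since each epoch lies within an epoch of the next level. They also satisfy $|A_i|+|T_i|\le3\cdot2^i$.

Consider an epoch of a level $i<\ell$, and let $z^*$ be the zoning at its start. Level $i+1$ is not reset during this epoch. At all times, the current zoning differs from $z^*$ only on units of $T_i$, and both zonings assign these units to zones of $A_i$. Hence $S_i$ and $S_{i+1}$ are also the sketches of their frames under the fixed, zone-connected zoning $z^*$, and they evolve by exposures alone. The rule for edits refers only to cells and profiles, so it is the same under either zoning.

Lemma 8 therefore applies with the zoning $z^*$ and $W=3\cdot2^{i+1}$. The values of $z^*$ on $T_{i+1}$ are recorded at the start of the epoch, or when a unit is first exposed, which is before it can move. The epoch costs $O(2^i(i+1))$ time.

Level $\ell$ is maintained by Lemma 9. By the same argument and Lemma 6A, the exposures in one of its epochs cost $O(m\log m)$. At the end of the epoch, its terminals are removed one at a time. Read backward, these removals are a sequence of exposures under the current zoning, so they also cost $O(m\log m)$.

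The total time for $t$ operations is
$$\sum_{i=0}^{\ell}\lceil t/2^i\rceil\,O\big(2^i(i+1)\big)=O(t\log^2m+m\log m).$$
The arrays of Lemma 8 occupy $\sum_iO(4^i)=O(m^2)$ words and are initialized once. The remaining structures take $O(n)$ space and $O(n\log m)$ preprocessing. ∎

**Proof of Theorem 3.** For $X\subseteq V$, let $\iota(X)$ count the junctions whose units all lie in $X$. Let $\pi(X)$ count the components of $G^+-X$ that contain a unit but not $v_0$. In a zone-connected zoning, $\pi(V(k))$ is the number of holes of zone $k$. Since $\phi(X)=\iota(X)+\pi(X)+1$, Equation (1) becomes
$$c(X)-\pi(X)=|X|-|E(G[X])|+\iota(X).$$
The move changes this quantity by $\gamma_k(v)-1$ for zone $k$ and by $1-\gamma_j(v)$ for zone $j$. It equals one for a connected zone without holes, so the condition is necessary.

Conversely, suppose that the condition holds, so that $c-\pi=1$ for both zones after the move. Since $\gamma_j(v)=1$, one has $e_j(v)>0$, and zone $j$ remains connected. The graph $H-k$ is connected and $v$ touches zone $j$, so $\rho(v)=1$. Theorem 1 gives $c(V(k)-v)=1$. Both zones thus have $c=1$ and $\pi=0$. For every other zone, the set of units is unchanged, and so are $c$ and $\pi$.

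The time bounds follow by storing the counters of Lemma 3 in an array or in a hash table. ∎

**Proof of Theorem 4.** For each zone $k$, let $\Lambda_k$ be the simple bipartite graph that joins a junction $f$ to a zone $j\ne k$ whenever a segment between zones $k$ and $j$ ends at $f$. Take each component of $G^+-V(k)$ that contains a unit, and replace every unit on its rim by its zone. By Lemma 2, this gives closed walks in $\Lambda_k$ that are pairwise disjoint and cover all of its edges. The components of $\Lambda_k$ therefore correspond to these components of $G^+-V(k)$.

By Lemma 2C, no two nodes alternate on one of these walks. If a node repeats, cutting the walk at two of its appearances gives two closed walks with no other node in common. By induction, $\Lambda_k$ is a cactus, meaning that each edge lies on at most one cycle.

Delete the junctions of degree one, and call the result $\Lambda_k'$. This does not affect connectivity among the zones. Each remaining junction touches at least three zones. Contracting the zones in $G^+$ and applying Fact 1 shows that $\Lambda_k'$ has $O(m)$ nodes.

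Store a spanning forest of each $\Lambda_k'$ in Euler tour trees with branching factor $\Theta(\beta)$ (Henzinger and King 1999). These find the root of the representation of a tree in $O(\log_\beta m)$ time. They link trees, cut an edge, or change a value stored at a node in $O(\beta\log_\beta m)$ time, while maintaining the exclusive-or of the values in each tree. Give every edge a nonzero identifier, and store at each node the exclusive-or of the identifiers of its incident nontree edges.

Inserting an edge or deleting a nontree edge takes $O(1)$ tree operations. When a tree edge is deleted, at most one nontree edge joins the two resulting trees, because each such edge would close a different cycle through the deleted edge. The exclusive-or over either tree is the identifier of that replacement edge, or zero if there is none. So this case also takes $O(1)$ tree operations.

For each junction $f$ and each zone $k$ present at $f$, keep a record of the neighbors of $f$ in $\Lambda_k$, with segment counts and pointers to their nodes. Index these records, their entries, and the zone nodes of each $\Lambda'_k$ by search trees on zones. At each of its junctions, a unit keeps a pointer to the record of its own zone. All of this takes $O(n)$ space.

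To test a move of $v$ from zone $k$, scan its segments and junctions. A junction with an empty record contributes one to $\mu_k(v)$. For every other junction, find the root of one neighboring zone in $\Lambda_k'$. The number of distinct roots, found by marking them, is $\rho(v)$. Theorem 1 gives the answer in $O(d(v)\log_\beta m)$ time.

A transfer changes the zone on one side of $d(v)$ segments. It therefore changes $O(d(v))$ record entries, and $O(d(v))$ nodes and edges in all the graphs $\Lambda_k'$ together. Perform all edge deletions before all edge insertions. Every intermediate graph is then a subgraph of the old or the new cactus, and the bound follows. ∎

**Proof of Theorem 5.** The prefix parity problem is to maintain bits $x_1,\dots,x_N$, initially zero, under bit flips and queries for $x_1+\dots+x_i \bmod 2$. Fredman and Saks (1989) proved that, with words of $w\ge\log_2N$ bits and update time $t_u$, queries require $\Omega(\log N/\log(wt_u))$ probes. They also proved an amortized bound of $\Omega(\log N/\log\log N)$ per operation when $w=\Theta(\log N)$. See also Pătraşcu and Demaine (2006, §3.1). It suffices to simulate a flip with eight transfers and a query with one test.

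Define a graph $F$ with nodes $(i,a)$, for $0\le i\le N$ and $a\in\mathbb Z_4$, and with three kinds of edges:

- *layer edges* from $(i-1,a)$ to $(i,a)$ and to $(i,a+1)$, for $1\le i\le N$;
- *base edges* from $(0,0)$ to $(0,1)$ and from $(0,2)$ to $(0,3)$;
- *probe edges* from $(i,0)$ to $(i,1)$, for $1\le i\le N$.

Place $(i,a)$ on the $i$th of a family of concentric circles, at angle $(a-i/2)\cdot90^\circ$. Draw the layer edges between consecutive circles and the other edges along the circles. This embeds the connected graph $F$ in the sphere with bounded degrees and bounded face lengths.

Thicken each node to a disk and each edge to a strip, with the strips pairwise disjoint. Let the disks, the strips, and the remaining faces be the units. For the exterior $v_0$, remove a small disk that straddles the boundary between one probe strip and one face. Every unit has a simple closed boundary and touches $O(1)$ others, and there are $O(N)$ units.

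Each node disk has a zone of its own. Call the base edges and the edges from $(i-1,a)$ to $(i,a+x_i)$ *used*, and assign the strip of each used edge to the zone of its first end. All other strips and all faces form one further zone, the *sea*. There are $4N+5$ zones.

Each node zone is a disk with attached strips, so it is connected. By planar duality, the sea is connected exactly when the edges whose strips lie outside it contain no cycle. The used edges form two paths, so the zoning is zone-connected.

To flip $x_i$, first transfer the four used strips of layer $i$ to the sea. Then transfer the other four strips of that layer to the zones of their first ends. At every stage the used edges form a forest, so all eight transfers are feasible. Storing the bits separately costs only $O(1)$ additional probes.

Let $s=x_1+\dots+x_i$. The used layer edges connect $(i,0)$ to $(0,-s)$ and $(i,1)$ to $(0,1-s)$. These nodes lie on the same path exactly when $s$ is even. Hence moving the $i$th probe strip from the sea to the zone of $(i,0)$ is feasible exactly when $s$ is odd, and one test answers the query. ∎
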